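# Choosing One Mark Costs as Much as the Full Bag: Quadratic Lower Bounds for Walk-Based Centrality

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph GNNs run message passing once per node, which takes quadratic time on sparse graphs. Closed-walk counts are a popular substitute. They serve as Structural Encodings, and the HyMN architecture uses them to rank nodes by Subgraph Centrality and mark only the best few. We prove that, in the worst case, this moves the quadratic cost into the preprocessing.

Under the Orthogonal Vectors hypothesis, finding a node of maximum Subgraph Centrality requires $n^{2-o(1)}$ time, even on cubic graphs. The same bound holds for shortlisting $n^{1-\varepsilon}$ nodes of which one is merely above average, for deciding whether random-walk encodings tell any two nodes apart, and for testing walk-regularity.

These bounds follow from an unconditional realization theorem. The diagonal of any short product of sparse integer matrices can be planted in a cubic graph of nearly the same size, so that it alone determines how the nodes differ in their closed-walk counts, at every length. We also identify, up to constant factors, the walk length and the precision at which the quadratic cost appears.

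## 1. Introduction

A node-marking Subgraph GNN processes one marked copy of its input for each node (You et al., 2021; Bevilacqua et al., 2022). This makes it more expressive than a Message Passing Neural Network (MPNN), but each layer takes $\Theta(n^2)$ time on a graph with $n$ nodes and bounded degree.

Much work has tried to retain the benefit without the cost, and closed walks have a central role in it. The diagonal entries $(A^k)_{vv}$ of the powers of the adjacency matrix detect structure that MPNNs miss. Their normalized form, the Random-Walk Structural Encoding (RWSE), is a standard input to scalable graph models (Dwivedi et al., 2022; Rampášek et al., 2022). In HyMN, Southern et al. (2025) use closed walks twice. They append a Centrality-based Structural Encoding (CSE) to the node features, and they mark only the nodes of highest Subgraph Centrality (SC). The network then runs in linear time.

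The preprocessing of HyMN, however, forms powers of $A$, which can itself take quadratic time. It is natural to hope that this is avoidable. The computation is linear, only the diagonal is needed, and the selection step needs only the position of the largest entry. Is there a subquadratic way to decide which node to mark?

**Our approach.** We show that there is none, unless the Orthogonal Vectors (OV) problem has a subquadratic algorithm. There are two obstacles.

The first is that a centrality sums over all closed walks, most of which just backtrack. In an ordinary gadget reduction these walks determine the ranking and hide the answer. We build graphs in which their contribution is exactly the same at every node.

The second is that OV ranges over $N^2$ pairs, while a walker on a graph with about $N$ nodes can remember only one index. We use the rigidity of shortest paths on a sphere to make a closed walk consult the same two indices many times.

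Our **contributions** are as follows:

1. We prove conditional $n^{2-o(1)}$ lower bounds for centrality-based marking, for CSE and RWSE, and for walk-regularity. They hold at degree three, the smallest degree for which these problems are not trivial.
2. We prove that the closed walks of cubic graphs simulate every *linear* full-bag network with sparse layers, with an arbitrarily small loss in the exponent.
3. We show that such networks compute all-pairs sums of any function given by a small branching program. OV is one special case.
4. Under either of two further standard hypotheses, we locate the threshold on cubic graphs at walk length $\Theta(\log n)$ and, for SC, at $\Theta(\log n\log\log n)$ bits of precision.

## 2. Related Work

**Scaling Subgraph GNNs.** Bags can be subsampled at random (Bevilacqua et al., 2022), by a learned policy (Bevilacqua et al., 2024), or by centrality (Southern et al., 2025). The last work shows that centrality-based marking and CSE have incomparable distinguishing power. We study the cost of computing each of them.

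**Node Centrality.** SC is due to Estrada and Rodríguez-Velázquez (2005); Deniskin and Benzi (2021) discuss when it separates two nodes. Graphs in which no closed-walk count separates any two nodes are called walk-regular (Godsil and McKay, 1980). Stochastic diagonal estimators (Bekas et al., 2007) approximate such scores with a number of matrix–vector products polynomial in the inverse error. They do not give exact rankings.

**Fine-grained lower bounds.** Musco et al. (2018) and Dwaraknath et al. (2023) reduce triangle detection to the accurate estimation of spectral sums and effective resistances. Triangles can be found in $O(|E|^{1.41})$ time (Alon et al., 1997), so this route does not give quadratic bounds on sparse graphs.

Lincoln et al. (2018) prove lower bounds for cycles in sparse graphs, including $|E|^{3/2-o(1)}$ for unweighted shortest cycle from Max-3-SAT. The $k$-Cycle hypothesis (see Dalirrooyfard and Vassilevska Williams, 2020) immediately makes exact *counts* of odd closed walks hard, but that argument says nothing about rankings. We know of no earlier quadratic lower bound for selecting a node by SC or for testing walk-regularity.

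**Origins of our techniques.** The closest precursor of our graph construction is the work of Janzing and Wocjan (2006; 2007) on succinctly described matrices. They place a quantum circuit that computes an involution on a cyclic clock, read its output from one diagonal entry of a matrix power, and remove signs by doubling the nodes. We use all three ideas. What we add is exact control of *every* diagonal entry, with almost linear overhead.

We also use a Hadamard gadget of Aaronson and Ambainis (2015), the failure counter of Low and Wiebe (2018), the routing of Beneš (1965), two-lifts (Bilu and Linial, 2006), and the multiplication algorithm of Toom (1963). Forcing consistency with spheres goes back to Behrend (1946) and Ruzsa and Szemerédi (1978). That a cycle can correlate twice as much information as one of its links carries is a theorem of Vrana and Christandl (2016), and it suggested our reduction from OV.

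## 3. The Cost of Subsampling Subgraph Neural Networks

### 3.1 Problem Setting

Graphs are simple, undirected and unweighted, with $n$ nodes, edge set $E$ and adjacency matrix $A$. A *closed-walk score* is a convergent series

$$c(v)=\sum_{k\ge0}\gamma_k\,(A^k)_{vv},\qquad \gamma_k\ge0 .$$

SC has $\gamma_k=1/k!$. The CSE of order $K$ lists the terms of this series with $k\le K$, and HyMN ranks nodes by their sum, which we call *SC of order $K$*. On regular graphs, the coordinates of RWSE and the diagonals of heat kernels and resolvents are also closed-walk scores. A graph is *walk-regular* if, for every $k$, the number $(A^k)_{vv}$ does not depend on $v$.

**Goal.** We want to bound the time taken by any algorithm for these scores, whether or not it is a neural network. Algorithms run on a word RAM and may be randomized with bounded error.

An OV instance consists of vectors $\mathbf a_1,\dots,\mathbf a_N,\mathbf b_1,\dots,\mathbf b_N\in\{0,1\}^D$. It asks whether $\langle \mathbf a_i,\mathbf b_j\rangle=0$ for some $i,j$. We use three standard hypotheses.

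- **OV.** There is no $\varepsilon>0$ for which OV can be solved in time $N^{2-\varepsilon}D^{O(1)}$.
- **Low-dimensional OV.** For every $\varepsilon>0$ there is $C$ such that OV with $D=\lceil C\log N\rceil$ cannot be solved in time $O(N^{2-\varepsilon})$.
- **$k$-Cycle.** For every $\varepsilon>0$ there is $k$ such that directed $k$-cycles cannot be detected in time $O(|E|^{2-\varepsilon})$.

Our main bounds need only the first. Its failure would give faster algorithms for satisfiability (Williams, 2005), for first-order properties of sparse structures (Gao et al., 2017), and for weighted cliques in hypergraphs (Abboud et al., 2018).

### 3.2 Hardness of Node Marking

All proofs are in Appendix B. We begin with the reduction, which is unconditional.

**Theorem 3.1.** *For every $\eta>0$ there are a constant $C$ and a deterministic algorithm with the following behavior. Given an OV instance with $D\le N$, it runs in time $O(N^{1+\eta}D^C)$. It outputs a connected bipartite cubic graph $G$, an integer $L=O(D+\log N)$, and a label $i(v)\in[N]$ for each node, such that:*

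1. *If there is no orthogonal pair, then $G$ is walk-regular.*
2. *Otherwise, for every closed-walk score with $\gamma_L>0$, some node exceeds the average score by at least $\gamma_L$. Moreover, if the score of $v$ differs from the average, then $\mathbf a_{i(v)}$ is orthogonal to some $\mathbf b_j$.*

**Beating a random mark takes quadratic time.** A uniformly random node attains the average score in expectation. In the graphs of Theorem 3.1, any node that does better solves the OV instance.

**Theorem 3.2.** *Assume the OV hypothesis and let $0<\varepsilon<1$. On connected cubic graphs, no algorithm can do any of the following:*

1. *in time $O(n^{2-\varepsilon})$, return at most $n^{1-\varepsilon}$ nodes that include a node of above-average SC whenever one exists;*
2. *in time $O(n^{2-\varepsilon})$, decide walk-regularity;*
3. *given $K$, decide in time $n^{2-\varepsilon}K^{O(1)}$ whether all nodes have the same CSE, or the same RWSE, of order $K$.*

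Part 1 rules out subquadratic top-$T$ marking for every $1\le T\le n^{1-\varepsilon}$. Its proof applies to every closed-walk score with positive coefficients.

**Short walks suffice.** With either of the other hypotheses we can bound the order of the encoding.

**Theorem 3.3.** *Assume the low-dimensional OV hypothesis or the $k$-Cycle hypothesis. For every $0<\varepsilon<1$ there is an integer $C$ such that the following holds. Neither task 1 above, with SC of order $K$, nor task 3 can be solved in time $O(|E|^{2-\varepsilon})$ in either of these settings:*

- *cubic graphs, with $K=\lceil C\log n\rceil$;*
- *regular graphs, with $K=C$.*

*Nor can all SC values of a cubic graph be approximated in that time with additive error $2^{-C\log n\log\log n}$.*

**The bounds are sharp.** Elementary algorithms match the exponent, the walk length and the precision.

**Proposition 3.4.** *On cubic graphs, CSE and RWSE of order $K$ can be computed in time $n^2K^{O(1)}$, and in time $n^{1+o(1)}$ if $K=o(\log n)$. All SC values can be approximated with additive error $2^{-P}$ in time $n^{1+o(1)}$ if $P=o(\log n\log\log n)$.*

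## 4. Simulating Full Bags with SEs

### 4.1 Our Approach

A *sparse product* of size $m\ge2$ and depth $d\le m$ is a list of $m\times m$ integer matrices $B_1,\dots,B_d$. Each has at most $m$ nonzero entries, bounded in absolute value by a fixed polynomial in $m$. Its value is $M=B_1\cdots B_d$.

Think of the $B_t$ as the layers of a linear message-passing network. If we mark node $i$, run the network and read the result at $i$, we obtain $M_{ii}$. The diagonal of $M$ is thus the output of a linear Subgraph GNN on the full bag.

We show that closed walks can express any such diagonal, and then that such a diagonal can express OV. Hidden constants may depend on $\eta$ and on the polynomial that bounds the entries.

### 4.2 Expressivity of Closed Walks

**Closed walks subsume linear full bags.** The following is our main structural result.

**Theorem 4.1.** *Fix $\eta>0$. Given a sparse product of size $m$ and depth $d$, one can construct in time $O(d^2m^{1+\eta})$ a connected bipartite cubic graph with $n\ge m$ nodes, an integer $L=O(d\log m)$, and node labels $\iota(v)\in[m]$ and $\chi(v)\in\{-1,0,1\}$, such that*

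$$(A^k)_{vv}=\alpha_k+\delta_k\,\chi(v)\,M_{\iota(v)\iota(v)}\qquad\text{for all nodes }v\text{ and all }k\ge0. \tag{1}$$

*The numbers $\alpha_k,\delta_k\ge0$ do not depend on $v$, and $\delta_L$ is an explicit positive integer. For every $i$, the labels $(\iota,\chi)=(i,1)$ and $(i,-1)$ occur equally often and at least once.*

*The same holds with $L=O(d)$ if "cubic" is replaced by "regular of degree $O(m^\eta)$".*

By (1), a single coordinate of the CSE reveals the whole diagonal of $M$. Conversely, $A^k$ is a sparse product. Up to factors polynomial in the depth, computing CSE on cubic graphs therefore has the same time exponent as evaluating arbitrary sparse linear networks on the full bag. This statement needs no hypothesis.

The graph is a double cover of a vertex-transitive butterfly network, and the input affects only the edge signs that define the cover. Consecutive layers are joined by scaled orthogonal matrices, so the contribution of a backtracking step is the same everywhere. A full turn around the network is an involution, so only the parity of the number of turns matters.

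**Linear full bags subsume all-pairs sums.** A *pair function* of length $\ell$ and width $\rho$ is given by matrices $\Phi_t(i),\Psi_t(j)\in\{-1,0,1\}^{\rho\times\rho}$, for $t\in[\ell]$ and $i,j\in[N]$. Its value is

$$f(i,j)=\big(\Psi_1(j)\,\Phi_1(i)\,\Psi_2(j)\,\Phi_2(i)\cdots\Psi_\ell(j)\,\Phi_\ell(i)\big)_{11}.$$

This is a branching program that alternately reads the $j$-th item of one list and the $i$-th item of another.

**Theorem 4.2.** *For every $\eta>0$ there is $C$ such that the following holds. Given a pair function, one can construct in time $O(N^{1+\eta}\rho^2\ell^C)$ a sparse product of depth $O(\ell)$ and size $m$, with $N\le m=O(N^{1+\eta}\rho^2\ell^C)$, together with a positive integer $\lambda$ and labels $i(z)\in[N]$ for $z\in[m]$, such that*

$$M_{zz}=\lambda\sum_{j\in J_z}f(i(z),j).$$

*For each $i$, the possibly empty sets $J_z$ with $i(z)=i$ partition $[N]$.*

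Orthogonality is a pair function, which gives Theorem 3.1. So is any predicate on two $D$-bit strings computed by a branching program of size $D^{O(1)}$, the setting of Abboud et al. (2016). Theorem 3.2 therefore holds as long as pair search is quadratically hard for *some* such predicate.

## 5. Conclusions

Under the OV hypothesis, both ingredients of HyMN need essentially quadratic time in the worst case, as the full bag does. The same is true of RWSE. The cost does not come from printing many scores or from resolving the exact maximum: it is already incurred by deciding whether the scores differ at all.

**Limitations and future work.** The reductions are unconditional, but the time lower bounds are conditional and concern the worst case. The score differences in our graphs are very small, as Proposition 3.4 shows they must be. Our results therefore do not rule out fast approximate rankings, and they are consistent with the run-times reported by Southern et al. (2025). Preprocessing is also paid only once per graph. Two questions remain open: the exact trade-off between time and accuracy, and whether some other encoding, at least as discriminative as CSE, can be computed in subquadratic time.

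## A. Outline of the Appendix

- Appendix B.1 constructs the graph of Theorem 4.1.
- Appendix B.2 proves Theorem 4.2 and can be read independently.
- Appendix B.3 derives the results of Section 3.

## B. Claims and Proofs

### B.1 Proof of Theorem 4.1

Let $q=\lceil10/\eta\rceil$. Let $b$ be the least positive even integer with $\beta:=2^b\ge m^{1/q}$, so that $\beta\le4m^{1/q}$. A *register* holds an element of $\mathbb F_2^b$. From Step 2 on, matrices act on the real vector space whose basis vectors, called *states*, are the possible contents of $O(1)$ registers.

**Step 1: Reducing degrees and weights.** We construct a directed multigraph with edge signs $\pm1$ and layers $0,\dots,d'$, where $d'=O(d)$, with these properties:

- every layer has at most $2m$ vertices, and the first and last layers are copies of $[m]$;
- all in-degrees and out-degrees are at most $\beta$;
- $M_{ij}$ is the signed number of paths from $i$ in the first layer to $j$ in the last.

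It suffices to treat one factor $B_t$ and concatenate the results. For each nonzero row, take an out-tree of depth $q$ and branching at most $\beta$, with one leaf at depth $q$ for each nonzero entry of the row. Take analogous in-trees for the columns. Each level of either forest has at most $m$ vertices.

Write the absolute value of each nonzero entry in base $\beta/2$, using the same number $O(1)$ of digits for all entries. For each digit $a$, starting with the most significant, take a two-vertex layer transition with edge multiplicities

$$\begin{pmatrix}1&a\\0&\beta/2\end{pmatrix}.$$

By Horner's rule, the number of paths from the first vertex at the start to the second vertex at the end is the absolute value of the entry. Each such path uses exactly one edge from a first vertex to a second vertex, and we give these edges the sign of the entry. Identify the two end vertices with the two leaves belonging to the entry. All three properties follow.

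**Step 2: A set of gates.** We use an ordered list of *main registers*. It consists of $O(1)$ *data* registers, specified in Step 3, one *scratch* register and one *flag* register.

For a set $S$ of registers, let $H_S$ apply $H=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to each bit in $S$. A *gate* is a matrix $H_S\Delta H_S$, where $S$ is a possibly empty prefix or suffix of the main registers and $\Delta$ is any diagonal $\pm1$ matrix. Gates are symmetric and orthogonal.

The *clean* subspace is spanned by the states with scratch content zero. A product of gates *implements* a matrix $U$ on the data registers if it acts as the identity on the flag factor, preserves the clean subspace, and acts there as $U$.

Split the content $z$ of a register into halves $z',z''$, and define

$$F_{xz}=\beta^{-1/2}(-1)^{\langle x',z''\rangle+\langle x'',z'\rangle}.$$

This matrix is symmetric and orthogonal. Each row is $\beta^{-1/2}$ times a character of $\mathbb F_2^b$, and row $0$ is constant.

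**Lemma B.1.** *Each of the following is a product of $O(1)$ gates: (a) adding to one register an arbitrary function of the others; (b) applying $F$ to one register. Moreover, (c) every signed permutation matrix on the data registers is implemented by $O(1)$ gates. The gates can be computed in time linear in the number of states, up to logarithmic factors.*

*Proof.* Conjugating the diagonal matrix $(-1)^{\langle z,a\rangle}$ by $H^{\otimes b}$ gives the translation $z\mapsto z+a$. For registers $i\ne j$, choose a prefix or suffix $S$ that contains $j$ but not $i$, and take $\Delta=(-1)^{\langle z_i,z_j\rangle}$. The resulting gate adds register $i$ to register $j$. Three such additions swap two registers. It therefore suffices to prove (a) and (b) for the first register.

For (a), take $S=\{1\}$ and $\Delta=(-1)^{\langle z_1,\varphi(z_2,z_3,\dots)\rangle}$, where $\varphi$ is the given function.

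For (b), take $\Delta=(-1)^{\langle z',z''\rangle}$ on the first register. Summing over $y''$ gives

$$(H^{\otimes b}\Delta H^{\otimes b})_{xz}=\beta^{-1}\sum_y(-1)^{\langle x+z,y\rangle+\langle y',y''\rangle}=\beta^{-1/2}(-1)^{\langle x'+z',\,x''+z''\rangle}.$$

Hence $F=\Delta\,(H^{\otimes b}\Delta H^{\otimes b})\,\Delta$, a product of three gates.

For (c), the signs take one gate. We claim that a permutation $\pi$ of the contents of $r$ registers is a product of $2r-1$ permutations, each of which changes only one register. This is trivial for $r=1$.

For $r>1$, form a bipartite multigraph with one edge for each state $z$, joining the last $r-1$ registers of $z$ to those of $\pi(z)$. It is $\beta$-regular. Splitting the edges alternately along Euler tours, $b$ times, gives a proper edge coloring with $\beta$ colors. First replace the content of register 1 by the color of the edge. Next apply the perfect matching of that color to the other registers, which takes $2r-3$ permutations by induction. Finally replace the color by the first register of $\pi(z)$. The first and last maps are bijections because the coloring is proper. This proves the claim.

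It remains to implement a permutation $(x,y)\mapsto(\pi_y(x),y)$ that changes one register $x$. Add $\pi_y(x)$ to the scratch register, add $\pi_y^{-1}(\text{scratch})$ to $x$, and swap $x$ with the scratch register. On clean states this has the required effect and restores the scratch content to zero. ∎

**Step 3: An involution with the desired diagonal.** The data registers are:

- $q+1$ registers that hold a *vertex*;
- one *port* register;
- the least number of registers that can hold a cyclic *counter* with at least $2d'+2$ values;
- one *control* register.

Since $d\le m$, there are $O(1)$ of them. Embed each layer of Step 1 into the set of vertex contents, using the same embedding of $[m]$ for the first and last layers. At each vertex, number the outgoing edges by distinct ports, and do the same for the incoming edges.

For $t\in[d']$, define a signed permutation $\Pi_t$ as follows. For each edge $u\to v$ from layer $t-1$ to layer $t$, it maps $(u,\text{outgoing port})$ to $(v,\text{incoming port})$, multiplies by the sign of the edge, and leaves the counter unchanged. Extend this map arbitrarily to a bijection of all vertex–port pairs. On the pairs added by the extension, $\Pi_t$ increments the counter.

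Let $R$ increment the counter exactly when the port is nonzero. With $F$ acting on the port, set

$$U=(RF\Pi_{d'}F)\cdots(RF\Pi_1F)\,R .$$

Expand a diagonal entry of $U$ as a sum over sequences of states. A sequence has at most $2d'+1$ increments, so it returns to its initial counter value only if it has none. In that case the port is zero at every application of $R$, and every $\Pi_t$ follows an edge. Each edge contributes its sign times $\beta^{-1}$. Thus

$$U_{zz}=\begin{cases}\beta^{-d'}M_{ii}&\text{if $z$ has vertex $i\in[m]$ and port $0$},\\0&\text{otherwise.}\end{cases} \tag{2}$$

Let $\widehat U$ act as $U$ when the first control bit is $1$, and as the identity otherwise. To obtain it, condition each $R$ and each $\Pi_t$ on that bit. When the bit is $0$, the factors $F$ cancel in pairs. Let $V=\widehat U F_{\rm ctl}$, where $F_{\rm ctl}$ applies $F$ to the control register. Let $\Theta_0$ add the first unit vector $e_1$ to the control register.

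The matrix $\widehat U^{\mathsf T}\Theta_0\widehat U$ adds $e_1$ to the control and applies $U$ or $U^{\mathsf T}$ to the other data registers. Its conjugate $V^{\mathsf T}\Theta_0V$ therefore has, at control content $x$ and remaining content $z$, the diagonal entry

$$\sum_yF_{x,y+e_1}F_{yx}\,U_{zz}=\pm U_{zz}.$$

The sign is the value at $e_1$ of the character in row $x$ of $F$.

By Lemma B.1, a product $\widetilde V$ of $O(d)$ gates implements $V$. As $\widetilde V$ is orthogonal, it also preserves the orthogonal complement of the clean subspace. Let $\Theta$ flip the first control bit when the scratch content is zero, and the first flag bit otherwise. This takes two operations of type (a). Define

$$W=\widetilde V^{\mathsf T}\,\Theta\,\widetilde V .$$

Then $W^2=I$. On the clean subspace, $W$ acts as $V^{\mathsf T}\Theta_0V$. On the complement it flips a flag bit, so its diagonal there is zero. Together with (2), this gives

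$$W_{zz}=\begin{cases}\pm\beta^{-d'}M_{ii}&\text{if $z$ has vertex $i\in[m]$, port $0$ and scratch $0$},\\0&\text{otherwise,}\end{cases} \tag{3}$$

where the sign is an explicit function of the control content. Since gates are symmetric, $W$ is a product of $g=O(d)$ gates. We may assume $g\ge\max(2,d')$.

**Step 4: Placing the gates on a cycle.** Add one register before the main registers and one after them. Let $w$ be the total number of bits. The first and last of these bits are the *shield bits*. Their purpose is to make the diagonal vanish at every position on the cycle but one.

Take $s=1$ for the cubic construction and $s=b$ for the variant. Divide the $w$ bits into $p=w/s$ consecutive *cells* of $s$ bits, numbered $1,\dots,p$ and read modulo $p$. Let $\tau=2pg$. For $t\in[\tau]$ we choose

$$Q_t=\Delta_tH^{(t)},$$

where $H^{(t)}$ applies $H$ to each bit of cell $t$, and $\Delta_t$ is a diagonal $\pm1$ matrix. Put $P_t=Q_t\cdots Q_1$ and $P_0=I$. One full turn starting at position $t$ is the matrix

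$$W_t=P_tP_\tau P_t^{\mathsf T},\qquad 0\le t<\tau .$$

Each $\Delta_t$ is the product of a sign depending on the main registers and a sign depending on the shield bits. These signs are $+1$ except as specified below. Every $P_t$ and $W_t$ is then a tensor product over three sets of bits: the main registers, the shield bits, and the remaining bits.

*Main registers.* In each of the $g$ blocks of $2p$ steps, every bit is transformed by $H$ twice. The partial products of the $H^{(t)}$ within a block, restricted to the main registers, run through $H_S$ for every prefix $S$ and then for every suffix $S$. To realize a gate $H_S\Delta H_S$ in a block, insert $\Delta$ at a step where the partial product is $H_S$. Doing so for the $g$ gates in order makes the main factor of $P_\tau$ equal to $W$.

*Shield bits.* Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $Z=\mathrm{diag}(1,-1)$, $Y=XZ$ and $\Lambda=\mathrm{diag}(1,1,1,-1)$. Then

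$$HZH=X,\qquad HYH=-Y,\qquad \Lambda(X\otimes X)\Lambda=-Y\otimes Y .$$

Insert $\Lambda$ at steps $p$ and $\tau-p$, and insert $Z\otimes Z$ at step $\tau$. Between the two copies of $\Lambda$, each bit is transformed an even number of times. So the shield factor of $P_{\tau-p}$ is $H\otimes H$, and that of $P_\tau$ is $Z\otimes Z$. The shield factor of $W_t$ is therefore as follows.

| $t=0$ | $0<t<p$ | $p\le t<\tau-p$ | $t=\tau-p$ | $\tau-p<t<\tau$ |
|---|---|---|---|---|
| $Z\otimes Z$ | $X\otimes Z$ | $\pm Y\otimes Y$ | $X\otimes X$ | $Z\otimes X$ |

On the remaining bits, $P_\tau$ is the identity. Since $X$ and $Y$ have zero diagonal, we obtain

$$W_0=(Z\otimes Z)\otimes W\otimes I,\qquad W_t^2=I\ \text{ for all }t,\qquad \operatorname{diag}W_t=0\ \text{ for }t\ne0. \tag{4}$$

**Step 5: The graph.** Define a base graph with nodes $(t,z,\mathrm{in})$ and $(t,z,\mathrm{out})$, for $t\in\mathbb Z_\tau$ and $z\in\mathbb F_2^w$. It has two kinds of signed edges.

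- Join $(t,z,\mathrm{in})$ to $(t,z,\mathrm{out})$, with sign $+1$.
- Join $(t-1,z,\mathrm{out})$ to $(t,z',\mathrm{in})$ whenever $z$ and $z'$ agree outside cell $t$, with the sign of $(Q_t)_{z'z}$.

The base graph is connected, bipartite and regular of degree $2^s+1$. Ignoring signs, it is vertex-transitive, because the following maps are automorphisms:

- translating $z$ by a fixed vector;
- replacing $t$ by $t+1$ and moving each cell $a$ to position $a+1$;
- replacing $t$ by $-t$, exchanging in and out, and moving each cell $a$ to position $1-a$.

Let $A_+$ be its unsigned adjacency matrix and $A_-$ its signed adjacency matrix. By transitivity, every power of $A_+$ has constant diagonal.

The nonzero entries of $Q_t$ are $\pm2^{-s/2}$. Hence $A_-$ is a block matrix on a cycle of length $L:=2\tau$. Its forward blocks are alternately $I$ and $2^{s/2}Q_t$, and its backward blocks are their transposes.

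Give the edges of this cycle the alternating weights $1$ and $2^{s/2}$. Let $e_k$ and $o_k$ be the total weights of its closed walks of length $k$ from a given vertex, with even and odd winding number respectively. By the symmetry of the weighted cycle, they do not depend on the vertex.

In the product of blocks along a walk, the orthogonal factors of a step and its reversal cancel. A closed walk from position $t$ with winding number $a$ thus contributes its weight times $W_t^a$. By (4), for a node $x$ with coordinates $t$ and $z$,

$$(A_-^k)_{xx}=e_k+o_k\,(W_t)_{zz}.$$

Let $G$ be the double cover of the signed graph. Its nodes are the pairs $(x,\xi)$ with $\xi=\pm1$, and an edge $xy$ of sign $\zeta$ joins $(x,\xi)$ to $(y,\zeta\xi)$. Its adjacency matrix $A$ acts as $A_+$ on functions that are even in $\xi$, and as $A_-$ on odd functions. For $v=(x,\xi)$ it follows that

$$(A^k)_{vv}=\tfrac12\big((A_+^k)_{xx}+e_k\big)+\tfrac12\,o_k\,(W_t)_{zz}.$$

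By (3) and (4), this is (1) with $\delta_k=\tfrac12o_k\beta^{-d'}$. The label $\iota(v)$ is the vertex content in (3), and $\chi(v)$ is the product of the sign in (3) and the shield sign. We put $\chi(v)=0$, with $\iota(v)$ arbitrary, if $t\ne0$ or the second case of (3) applies. Flipping a shield bit reverses $\chi$ and preserves $\iota$, so the labels are balanced. Every $i\in[m]$ occurs with nonzero $\chi$.

Exactly two closed walks of length $L$ wind around the cycle, each of weight $2^{s\tau/2}=2^{wg}$. Thus $\delta_L=2^{wg-bd'}$, a positive integer.

The graph $G$ is simple, bipartite and regular of degree $2^s+1$. Since $\|A_-\|\le1+2^{s/2}<1+2^s$ and the base graph is connected, the degree is a simple eigenvalue of $A$. So $G$ is connected.

Finally, there are $q+7$ registers besides the counter, which has $O(d\beta)$ values. Hence $m\le2^w=O(d\,m^{1+8/q})$. We have $L=O(d\log m)$ for $s=1$ and $L=O(d)$ for $s=b$. In both cases $G$ has $O(L2^{w+s})=O(d^2m^{1+9/q})$ edges, and it can be constructed in time $O(d^2m^{1+10/q})$. ∎

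### B.2 Proof of Theorem 4.2

We first record the standard evaluation–interpolation algorithm for convolution in the form we need.

**Lemma B.2.** *For every $\eta>0$ there is $C$ such that the following holds. For every $R\ge2$ there is a positive integer $\lambda_0$ such that, for each $R\times R$ Toeplitz matrix $T$ with entries in $\{-1,0,1\}$, the matrix $\lambda_0T$ is a product of $C$ rectangular integer matrices. Their dimensions and numbers of nonzero entries are $O(R^{1+\eta})$, their entries have absolute value $R^{O(1)}$, and they can be computed in time $O(R^{1+\eta})$.*

*Proof.* Applying $T$ amounts to multiplying by a fixed polynomial of degree less than $2R$ and keeping $R$ of the coefficients. Choose large constants $a$ and $\nu_0$. Let $\nu$ be the least multiple of $\nu_0$ with $a^\nu\ge2R$.

Writing exponents in base $a$ turns both factors into polynomials in $\nu$ variables, with individual degrees less than $a$. Their product is determined by its values on the grid $\{0,\dots,2a-1\}^\nu$. Substituting the appropriate powers of the original variable recovers the univariate product.

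Let $\mathsf V$ be the $2a\times2a$ Vandermonde matrix on $0,\dots,2a-1$. The map $T$ is then the composition of five maps: an embedding, $\mathsf V^{\otimes\nu}$, a diagonal matrix holding the values of the fixed polynomial, $(\mathsf V^{-1})^{\otimes\nu}$, and a $0/1$ matrix that performs the substitution and selection. The last matrix has at most one nonzero entry for each monomial. The factor $\lambda_0=|\det\mathsf V|^\nu$ clears all denominators.

Split each tensor power into $\nu_0$ factors, each acting on $\nu/\nu_0$ coordinates. Every matrix then has at most

$$(2a)^{\nu(1+1/\nu_0)}=O\big(R^{(1+\log_a2)(1+1/\nu_0)}\big)$$

nonzero entries, each of absolute value $2^{O(\nu)}=R^{O(1)}$. The diagonal matrix is computed with the same factors. For large $a$ and $\nu_0$, the exponent is less than $1+\eta$. ∎

**Step 1: Encoding indices by points.** Fix a large constant $e$ and let $\mu=\lceil N^{1/e}\rceil$. Give each $i\in[N]$ a distinct digit vector $\bar\imath\in\{0,\dots,\mu-1\}^e$, and set

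$$x_i=(\bar\imath,1,0),\qquad y_j=(\bar\jmath,0,1).$$

The vectors $x_i$ and $y_j$ are linearly independent for all $i,j$. Their *type* is

$$\Gamma(i,j)=\big(\|x_i\|^2,\ \|y_j\|^2,\ \langle x_i,y_j\rangle\big)\in\{0,\dots,e\mu^2\}^3 .$$

Define coefficients $(p_t,q_t)$, for $0\le t\le2\ell$, by

$$(p_{2a},q_{2a})=(\ell-a,\ a),\qquad(p_{2a-1},q_{2a-1})=(\ell-a+1,\ a).$$

The *staircase* of $(i,j)$ is the sequence $v_t=p_tx_i+q_ty_j$. It leads from $\ell x_i$ to $\ell y_j$ by alternately adding $y_j$ and subtracting $x_i$. It lies in the box $\Omega=\{0,\dots,2\ell\mu\}^{e+2}$.

**Lemma B.3.** *Let $(v_t)$ be the staircase of $(i,j)$. Suppose that $u_0=v_0$ and $u_{2\ell}=v_{2\ell}$, and that $\|u_t\|=\|v_t\|$ and $\|u_t-u_{t-1}\|=\|v_t-v_{t-1}\|$ for all $t\in[2\ell]$. Then $u_t=v_t$ for all $t$.*

*Proof.* The $v_t$ are nonzero and lie in the cone spanned by $x_i$ and $y_j$. The ratio $q_t/p_t$ increases from $0$ to $\infty$. Hence the angles between consecutive $v_t$ add up to the angle $\theta$ between $x_i$ and $y_j$, and $0<\theta<\pi$.

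The triangles $(0,u_{t-1},u_t)$ and $(0,v_{t-1},v_t)$ have the same side lengths, and so have the same angle at $0$. Joining the consecutive directions $u_t/\|u_t\|$ by shortest arcs therefore gives a path of length $\theta$ on the unit sphere, from $x_i/\|x_i\|$ to $y_j/\|y_j\|$. These endpoints are at distance $\theta<\pi$, so the path is the unique shortest arc between them. The directions of $u_t$ and $v_t$ lie at the same distance along this arc and thus coincide. Their norms agree by assumption. ∎

**Step 2: A product whose closed walks are staircases.** Fix $\Gamma=(\Gamma_1,\Gamma_2,\Gamma_3)\in\{0,\dots,e\mu^2\}^3$ and put

$$\Omega_t=\{u\in\Omega:\ \|u\|^2=p_t^2\Gamma_1+q_t^2\Gamma_2+2p_tq_t\Gamma_3\}.$$

Further restrict $\Omega_0$ to points of the form $\ell x_i$, and $\Omega_{2\ell}$ to points of the form $\ell y_j$.

We use matrices indexed by $\Omega\times[\rho]$. Let $E_t$ be the diagonal projection onto $\Omega_t\times[\rho]$ for $0<t<2\ell$, and onto $\Omega_t\times\{1\}$ for $t\in\{0,2\ell\}$. Define $T_1,\dots,T_{2\ell+1}$ by their $\rho\times\rho$ blocks:

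$$
\begin{aligned}
T_{2a-1}[u,u']&=\Psi_a(j)&&\text{if }u'-u=y_j\text{ and }\|y_j\|^2=\Gamma_2,\\
T_{2a}[u,u']&=\Phi_a(i)&&\text{if }u'-u=-x_i\text{ and }\|x_i\|^2=\Gamma_1,\\
T_{2\ell+1}[u,u']&=I&&\text{if }\|u'-u\|^2=\ell^2(\Gamma_1+\Gamma_2-2\Gamma_3).
\end{aligned}
$$

Here $a\in[\ell]$, and all other blocks are zero. Let

$$M^\Gamma=E_0T_1E_1T_2\cdots T_{2\ell}E_{2\ell}T_{2\ell+1}.$$

Only rows indexed by some $(\ell x_i,1)$ can be nonzero. Expand the diagonal entry of such a row as a sum over point sequences $u_0,\dots,u_{2\ell}$ with $u_0=\ell x_i$.

In a nonzero term, $u_{2\ell}=\ell y_j$ for some $j$. The factors $E_0$, $E_{2\ell}$ and $T_{2\ell+1}$ force $\Gamma(i,j)=\Gamma$. The other factors force all norms and step lengths to equal those of the staircase of $(i,j)$. By Lemma B.3, the sequence is that staircase. Conversely, for each $j$ with $\Gamma(i,j)=\Gamma$, the staircase meets all the conditions and contributes $f(i,j)$. Therefore

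$$M^\Gamma_{(\ell x_i,1),(\ell x_i,1)}=\sum_{j:\ \Gamma(i,j)=\Gamma}f(i,j). \tag{5}$$

**Step 3: Making the factors sparse.** Each block of $T_t$ depends only on $u'-u$. Read the points of $\Omega$ as integers in base $4\ell\mu+1$. This linear map is injective on $\Omega-\Omega$. So each of the $\rho^2$ scalar components of $T_t$ is a submatrix of a Toeplitz matrix of order

$$R=(4\ell\mu+1)^{e+2}=O\big(N^{1+2/e}\ell^{e+2}\big).$$

Apply Lemma B.2 with parameter $1/e$. To apply $\lambda_0T_t$, copy the input components, apply the $\rho^2$ factorizations side by side, and add the results. This takes $O(1)$ matrices with $O(\rho^2R^{1+1/e})$ nonzero entries each.

Take the direct sum over the $O(\mu^6)$ choices of $\Gamma$, and pad all matrices with zeros to a common size $m$ that is at least $R$ and at least the depth. The result is a sparse product of depth $O(\ell)$ with value $\lambda_0^{2\ell+1}\bigoplus_\Gamma M^\Gamma$, padded with zeros. Its size and construction time are $O(N^{1+O(1/e)}\rho^2\ell^{O(e)})$.

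Choose $e$ large in terms of $\eta$. The theorem follows from (5), with $\lambda=\lambda_0^{2\ell+1}$. The index $z=(\Gamma,\ell x_i,1)$ gets the label $i$ and the set $J_z=\{j:\Gamma(i,j)=\Gamma\}$. Every other index gets an arbitrary label and the empty set. ∎

### B.3 Proofs for Section 3

For a graph from Theorem 4.1, write $\sigma(v)=\chi(v)M_{\iota(v)\iota(v)}$. The labels are balanced, so $\sum_v\sigma(v)=0$. By (1), a closed-walk score $c$ with average $\bar c$ satisfies

$$c(v)-\bar c=\sum_{k\ge0}\gamma_k\delta_k\,\sigma(v). \tag{6}$$

If the diagonal of $M$ is zero, then the graph is walk-regular. Otherwise some node has $\sigma(v)\ge1$, and its score is at least $\bar c+\gamma_L$. Moreover, every node with $c(v)\ne\bar c$ has $M_{\iota(v)\iota(v)}\ne0$.

*Proof of Theorem 3.1.* Fix a small $\eta'>0$ and let $h=\max(1,\lfloor\eta'\log_2N\rfloor)$. Split the vectors into $\ell=\lceil D/h\rceil$ chunks of $h$ coordinates, padding with zeros. Let $\rho=2^h$, and index rows and columns by $\{0,1\}^h$, with the zero vector first.

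Let $\Psi_t(j)$ have a single $1$, in row $0$ and in the column given by the $t$-th chunk of $\mathbf b_j$. Let $\Phi_t(i)$ have a $1$ in position $(z,0)$ when $z$ is orthogonal to the $t$-th chunk of $\mathbf a_i$, and zeros elsewhere. Then $f(i,j)$ is $1$ if $\mathbf a_i$ and $\mathbf b_j$ are orthogonal, and $0$ otherwise.

Theorem 4.2 gives a sparse product of depth $O(\ell)$ and size $m=N^{1+3\eta'}\cdot O(D^{O(1)})$. Its diagonal is nonzero exactly when an orthogonal pair exists. The label of each nonzero diagonal entry names a vector that has an orthogonal partner.

Apply Theorem 4.1 with parameter $\eta'$ and compose the labels. For small $\eta'$, the total time is $O(N^{1+\eta}D^C)$. Since $D\le N$, we have $L=O(\ell\log m)=O(D+\log N)$. Both assertions now follow from (6). ∎

*Proof of Theorem 3.2.* OV instances with $D>N$ can be solved by brute force in time $D^{O(1)}$. For the others, apply Theorem 3.1 with $\eta=\varepsilon/4$. Then $n^{2-\varepsilon}\le N^{2-\varepsilon/2}\cdot O(D^{O(1)})$.

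Given an algorithm for task 1, compare $\mathbf a_{i(v)}$ with every $\mathbf b_j$, for each returned node $v$. This finds an orthogonal pair whenever one exists. The comparisons take time $O(n^{1-\varepsilon}ND)$, which is within the same bound.

An algorithm for task 2 answers the instance directly. So does an algorithm for task 3 with $K=L$, since on a cubic graph the $k$-th coordinates of CSE and RWSE are fixed positive multiples of $(A^k)_{vv}$. The factor $K^{O(1)}$ is polynomial in $D$ and $\log N$. Each case contradicts the OV hypothesis. ∎

*Proof of Theorem 3.3.* Choose the dimension constant, or the cycle length, for which the assumed hypothesis excludes the exponent $2-\varepsilon/4$. Both problems reduce to deciding whether a sparse product of constant depth has zero diagonal.

- For low-dimensional OV, the number $\ell$ of chunks above is constant, and we can take $m=O(N^{1+\varepsilon/8})$.
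- For $k$-Cycle, delete isolated vertices and color the rest at random with $\mathbb Z_k$. Let $B_t$ be the adjacency matrix of the edges from color $t-1$ to color $t$, so that $m=O(|E|)$. A nonzero diagonal entry of the product certifies a $k$-cycle, and a given $k$-cycle produces one with probability at least $k^{-k}$. A constant number of repetitions suffices.

Apply either version of Theorem 4.1 with $\eta=\varepsilon/4$. We have $L=O(\log n)$ in the cubic version and $L=O(1)$ in the other. Choose $C$ so that $K\ge L$.

An algorithm for task 3 then decides whether the diagonal is zero. By (6), so does an algorithm for task 1: for each returned node we compute $M_{\iota(v)\iota(v)}$ in time $O(m)$, by passing a unit vector through the product.

For approximation, note that $L!=2^{O(\log n\log\log n)}$. For large $C$, the permitted error is less than $1/(2\,L!)$. If the diagonal is nonzero, the node with the largest estimate then has $\sigma(v)>0$, which we check in the same way.

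In every case the total time is $O(m^{2-\varepsilon/2})$. This solves the original problem with exponent at most $2-\varepsilon/4$, a contradiction. ∎

*Proof of Proposition 3.4.* For each node, multiply its indicator vector by $A$ a total of $K$ times. This takes $O(Kn^2)$ additions of $O(K)$-bit integers in all. Each vector has at most $3^K$ nonzero entries, so the computation can also be done in time $n\,2^{O(K)}$.

Truncating SC after order $K$ causes an error of at most $\sum_{k>K}3^k/k!$. This is at most $2^{-P-1}$ for some $K=O(P/\log P)$, where we assume $P\ge2$. If $P=o(\log n\log\log n)$, then $K=o(\log n)$. ∎
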